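\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\Index}{\operatorname{Index}}
\newcommand{\ALG}{\textnormal{\textsc{SW-KLUCB-CF}}}

\title{A Short Regret Analysis for Locally Private Bandits\\ in a Changing Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret bound of Gajane (2023) for \ALG, a sliding-window
algorithm for bandits whose feedback is corrupted and whose means change
abruptly. We give a short, self-contained proof. Except at rare time steps, a
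suboptimal arm is pulled only when a certain log-likelihood ratio is small over
the current window. Adding up windows and taking one expectation bounds the
number of pulls. The argument needs no concentration inequality for suboptimal
arms and no case analysis on the corruption functions, and it keeps the
Kullback--Leibler divergence with leading constant one. The constant hidden in
the $\tilde O$ form of the bound depends only on the smallest gap. We show that
it cannot be made independent of the gaps.
\end{abstract}

\section{Introduction}
A recommender system can offer local differential privacy by letting its users
randomize their responses before sending them. The learner then faces a
\emph{corrupt bandit} problem \citep{GUK18}: it collects rewards that it never
sees, and it observes feedback whose mean is a known function of the mean reward.
\citet{G23} extended this model to environments with $L_T$ abrupt changes in $T$
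time steps and proposed the algorithm \ALG. The main theorem of that article
bounds its regret by a quantity of order $\sqrt{L_TT}$ per arm, up to logarithmic
factors and problem-dependent terms.

The original proof separates four cases according to the directions of two
corruption functions. It then imports two results of \citet{CGMMS13}: a deviation
inequality for the optimal arm, and an estimate of a sum of tail probabilities
for each suboptimal arm. In this article we work with a single object, the
log-likelihood ratio of the feedback in a window, and we import no result from
the bandit literature.

\paragraph{Main Contributions}
\begin{enumerate}
\item We prove the regret bound of \citet[Theorem 1]{G23} for the same algorithm,
parameters and corruption functions. Suboptimal arms are handled by one convexity
inequality, a three-line recursion and linearity of expectation.
\item The proof gives an explicit bound for every arm and every stationary
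phase, including when some means equal $0$ or $1$.
\item We show that the constant hidden in the theorem has to depend on the gaps.
With an absolute constant, the statement fails for two arms, no change and no
corruption.
\end{enumerate}

Our argument also avoids an invalid step. The appendix of \citet{G23} replaces
the event that an arm has $s$ pulls in the current window by the event that it
has $s$ pulls in total. The second event can precede only one pull of the arm,
whereas the first can recur in every window. As a result, the explicit bound in
that appendix charges for exploration once per phase instead of once per window.
Our explicit bound contains the missing factor.

\paragraph{Related Work}
The closest analysis is that of sliding-window UCB by \citet{GM11}, from which we
take the practice of writing off one window after each change. That analysis
fixes a sample-size threshold, counts the pulls made below it with a
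combinatorial lemma, and controls the others with deviation bounds for both arms.
It can be adapted to the present setting through Pinsker's inequality, at the
price of replacing the divergence by a squared gap. We need neither the
threshold, nor the counting lemma, nor the deviation bound for the suboptimal
arm. Sliding-window KL-UCB was studied for smoothly varying means by
\citet{CP14}, and bounds with phase-dependent gaps appear in \citet{RFCG21}.

Our tools are classical. Bounding an expected sample size by a threshold plus an
overshoot, divided by a divergence, goes back to the sequential probability ratio
test \citep{W47}. The underlying identity is standard in regret \emph{lower}
bounds \citep{GMS19,GUK18}; we apply it to an upper bound, through a recursion
over windows. Lemma~\ref{lem:cover} is a version of \citet[Theorem 10]{GC11}, and
our proof of it uses their idea of a geometric grid. The mechanism behind
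Proposition~\ref{prop:gap} was exhibited by \citet{MT25} for sliding-window UCB
with deterministic rewards.

\section{Non-Stationary Stochastic Corrupt Bandits}
Let $A=\{1,\dots,K\}$, with $K\ge2$, be the set of arms. The time steps
$1,\dots,T$ are divided into $L_T\ge 1$ consecutive \emph{phases}, whose lengths
$T_1,\dots,T_{L_T}$ are fixed but unknown. In phase $i$, arm $a$ has mean reward
$\mu_a(i)\in[0,1]$. At step $t$ the learner pulls an arm $\hat a_t$ and sees only
a feedback $F_t$. Given the past and $\hat a_t=a$, this feedback is Bernoulli
with mean $\lambda_a(i)=g_a(\mu_a(i))$. Each \emph{corruption function}
$g_a:[0,1]\to[0,1]$ is known, continuous and strictly monotonic. Some may
increase while others decrease.

Let $a_*(i)$ be an optimal arm in phase $i$ and $\mu_*(i)$ its mean reward. The
reward gap and the feedback gap of arm $a$ are
\[
\Delta_a(i)=\mu_*(i)-\mu_a(i),\qquad
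\gamma_a(i)=\bigl|g_a(\mu_*(i))-\lambda_a(i)\bigr| .
\]
Both are positive exactly when $a$ is suboptimal in phase $i$. We write $\Delta$
and $\gamma$ for their smallest positive values. If $n_a(i)$ is the number of
pulls of $a$ in phase $i$, then
\[
\Regret(T)=\sum_{i=1}^{L_T}\sum_{a\in A}\Delta_a(i)\,\bE[n_a(i)] .
\]
We write $d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\in[0,\infty]$ for the
Bernoulli divergence. It is convex in each argument and satisfies Pinsker's
inequality $d(x,y)\ge2(x-y)^2$.

\paragraph{Randomized Response}
In the main example \citep{W65}, a reward $x\in\{0,1\}$ from arm $a$ is reported
truthfully with probability $p_{xx}(a)$ and flipped otherwise. Then $g_a$ is
affine with slope $p_{00}(a)+p_{11}(a)-1$.

\section{The Algorithm and Its Regret}
Fix an integer window size $w$ and let $f(x)=\log x+3\log\log x$. Let $N_a(t,w)$
count the pulls of arm $a$ at steps $s$ with $t-w<s\le t$, and let
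$\hat\lambda_a(t,w)$ be the average feedback from these pulls. The algorithm
\ALG\ first pulls every arm once. For $t\ge K$, it takes as $\hat a_{t+1}$ any
maximizer of
\[
\Index_a(t)=\max\Bigl\{q\in[0,1]:\
N_a(t,w)\,d\bigl(\hat\lambda_a(t,w),g_a(q)\bigr)\le f(\min(t,w))\Bigr\}.
\]
A product with $N_a(t,w)=0$ is read as $0$, and the maximum of the empty set is
$0$.\footnote{The empty case is not specified in \citet{G23}. One may instead
apply $g_a^{-1}$ to the point of $g_a([0,1])$ nearest to $\hat\lambda_a(t,w)$.
The proof is the same, with $\hat\lambda$ in place of $g_a(q)$ in Step~2 whenever
the set is empty.}

\begin{theorem}\label{thm:main}
Run \ALG\ on a Bernoulli non-stationary corrupt bandit problem with continuous
and strictly monotonic corruption functions. If $w\ge\max(K,3)$ and arm $a$ is
suboptimal in phase $i$, then
\begin{equation}\label{eq:pulls}
\bE[n_a(i)]\le
\frac{T_i}{w}\cdot\frac{f(w)}{d\bigl(\lambda_a(i),g_a(\mu_*(i))\bigr)}
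+\frac{2}{\gamma_a(i)}\Bigl(w+\frac{29\,T_i}{w}\Bigr).
\end{equation}
For $w=\bigl\lceil\sqrt{4eT/(L_T+4)}\,\bigr\rceil$ and all $K$, $T$ and $L_T$,
\begin{equation}\label{eq:regret}
\Regret(T)\le K\sqrt{L_TT}\,\Bigl(\frac{f(w)}{2\gamma^2}+\frac{68}{\gamma}\Bigr)
\quad\text{if } w\ge\max(K,3),
\end{equation}
and $\Regret(T)\le K\sqrt{L_TT}$ otherwise. In particular,
\begin{equation}\label{eq:source}
\Regret(T)=\tilde O\Biggl(\sum_{a\in A}\sqrt{L_TT}
+\sum_{i=1}^{L_T}\sum_{a\ne a_*(i)}
\frac{\log\sqrt{T/L_T}}{d\bigl(\lambda_a(i),g_a(\mu_*(i))\bigr)}\Biggr),
\end{equation}
where $\tilde O$ hides one logarithmic factor and a constant depending only on
$\gamma$.
\end{theorem}

Eq.~\eqref{eq:source} is Theorem~1 of \citet{G23}. That article does not say what
the hidden constants may depend on, but it too treats gaps as constants: its
Corollary~1 absorbs the factors $\Delta_a(i)^{-2}$ into $\tilde O$. The
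$\sqrt{L_TT}$ rate of \citet{GM11} is gap-dependent in the same sense. The next
result shows that the gap-free reading of \eqref{eq:source} is false. It plays no
part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:gap}
Let $K=2$, $L_T=1$, $g_1(x)=g_2(x)=x$ and $w=\lceil\sqrt{4eT/5}\,\rceil$. Let the
mean rewards be $\mu_1=\frac12+w^{-1/2}$ and $\mu_2=\frac12$. As $T\to\infty$,
the expression inside $\tilde O$ in \eqref{eq:source} is $O(\sqrt T\log T)$,
while the regret of \ALG\ is $\Omega(T^{3/4})$.
\end{proposition}

\section{Regret under Local Privacy}
Under randomized response, $\gamma_a(i)=|p_{00}(a)+p_{11}(a)-1|\,\Delta_a(i)$. We
multiply \eqref{eq:pulls} by $\Delta_a(i)$, apply Pinsker's inequality, and sum
as in Step~4 of Appendix~\ref{app:main}. This gives the following bound.

\begin{corollary}\label{cor:rr}
Suppose that $|p_{00}(a)+p_{11}(a)-1|\ge\sigma>0$ for all $a\in A$, and that
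$w=\lceil\sqrt{4eT/(L_T+4)}\,\rceil\ge\max(K,3)$. Then
\[
\Regret(T)\le K\sqrt{L_TT}\,
\Bigl(\frac{f(w)}{2\sigma^2\Delta}+\frac{68}{\sigma}\Bigr).
\]
\end{corollary}

The mechanism used by \citet{GUK18} and \citet{G23} sets
$p_{00}(a)=p_{11}(a)=e^\epsilon/(1+e^\epsilon)$. Changing a reward then changes
the probability of either report by a factor of at most $e^\epsilon$, so each
report is $\epsilon$-locally differentially private. Corollary~\ref{cor:rr}
applies with $\sigma=(e^\epsilon-1)/(e^\epsilon+1)$, and its leading term scales
as $\epsilon^{-2}$ for small $\epsilon>0$.

\section{Elements of Mathematical Analysis}
We describe the idea here and give every detail in Appendix~\ref{app:main}.

Fix a phase and a suboptimal arm $a$. Its feedback has mean $\lambda$, and would
have mean $y=g_a(\mu_*)$ if the arm were optimal. Let $S_t$ be the log-likelihood
ratio of $\lambda$ against $y$, accumulated since the start of the phase. Each
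pull of $a$ adds $d(\lambda,y)$ to $S_t$ on average. It is therefore enough to
bound $S_t$ from above.

The algorithm itself enforces such a bound. If the current window contributes
more than $f(w)$ to $S_t$, then the index of $a$ is below $\mu_*$. In that case
$a$ is not pulled, unless the optimal arm is underestimated. Apart from these
rare steps and the first window of the phase, $S_t$ thus gains at most $f(w)$
plus one increment per window, on every sample path.

The function $g_a$ enters only through the fact that a monotonic map preserves
betweenness, so its direction is irrelevant. The only tail bound needed concerns
the optimal arm. It follows from Markov's inequality for likelihood ratios of the
same kind.

\section{Concluding Remarks}
We proved the regret bound for \ALG\ by counting the evidence gathered against a
suboptimal arm and converting it into a number of pulls. We also showed that the
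constant in the bound must depend on the gaps. Two questions that we leave open
are:
\begin{enumerate}
\item whether a similar recursion applies to discounted indices, which have no
window;
\item whether the leading constant in \eqref{eq:pulls} is attained on every fixed
problem.
\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Assume $w\ge\max(K,3)$. Fix a phase, renumber its steps $1,\dots,m$, and drop $i$
from the notation. For $w\le t\le m$, the window ending at $t$ lies inside the
phase, the initialization is complete, and the index uses the threshold $f(w)$.

For any arm $a$, with mean feedback $\lambda$, and any $p\in(0,1)$, define
\[
\xi_s(p)=\ind_{(\hat a_s=a)}
\log\frac{\lambda^{F_s}(1-\lambda)^{1-F_s}}{p^{F_s}(1-p)^{1-F_s}},
\qquad
Z_t(p)=\sum_{s=t-w+1}^{t}\xi_s(p).
\]
These are almost surely finite. With $N=N_a(t,w)$ and
$\hat\lambda=\hat\lambda_a(t,w)$, collecting terms gives
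\begin{equation}\label{eq:Z}
Z_t(p)=N\bigl[d(\hat\lambda,p)-d(\hat\lambda,\lambda)\bigr].
\end{equation}
Given the past and $\hat a_s$, the variable $\xi_s(p)$ has mean
$\ind_{(\hat a_s=a)}d(\lambda,p)$, and $e^{-\xi_s(p)}$ has mean at most $1$.
Hence
\begin{equation}\label{eq:moments}
\bE\Bigl[\sum_{s=1}^m\xi_s(p)\Bigr]=d(\lambda,p)\,\bE[n_a]
\qquad\text{and}\qquad
\bE\bigl[e^{-Z_t(p)}\bigr]\le1 .
\end{equation}

\begin{lemma}\label{lem:cover}
For any arm, any $w\le t\le m$ and any $h\ge1$,
\[
\bP\bigl(N\,d(\hat\lambda,\lambda)>h\bigr)\le2\,(h\log w+2)\,e^{1-h}.
\]
\end{lemma}

\begin{proof}
The event is null if $\lambda\in\{0,1\}$, so let $0<\lambda<1$. Put
$\delta_k=he^{-k/h}$ for $k=0,\dots,\lceil h\log w\rceil$. Let $G$ be the set of
$p\in(0,1)$ for which $d(p,\lambda)$ equals some $\delta_k$. This set is
deterministic and has at most $2(h\log w+2)$ elements.

Suppose $N\,d(\hat\lambda,\lambda)>h$ and take $k=\lceil h\log N\rceil$, so that
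$h-1\le he^{-1/h}\le N\delta_k\le h$. Then $\delta_k<d(\hat\lambda,\lambda)$, so
some $p\in G$ strictly between $\lambda$ and $\hat\lambda$ has
$d(p,\lambda)=\delta_k$. The function $x\mapsto d(x,\lambda)-d(x,p)$ is affine,
negative at $\lambda$ and equal to $\delta_k$ at $p$. It is therefore at least
$\delta_k$ at $\hat\lambda$, and \eqref{eq:Z} gives $-Z_t(p)\ge h-1$. For each
fixed $p\in G$, this last event has probability at most $e^{1-h}$, by
\eqref{eq:moments} and Markov's inequality. A union bound over $G$ finishes the
proof.
\end{proof}

\paragraph{Step 1: Few steps are bad.}
Call step $t$ \emph{good} if $t>w$ and $\Index_{a_*}(t-1)\ge\mu_*$, and
\emph{bad} otherwise. Let $B_t$ be the number of bad steps up to $t$. If a step
$t>w$ is bad, then the event of Lemma~\ref{lem:cover} occurs for arm $a_*$ at
time $t-1$ with $h=f(w)$. Since $1\le\log w\le f(w)\le3\log w$, its probability
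is at most $2e(3\log^2w+2)/(w\log^3w)\le28/w$. Thus
\begin{equation}\label{eq:bad}
\bE[B_m]\le w+28\,m/w .
\end{equation}

\paragraph{Step 2: The window before a good pull.}
From now on, $a$ is a suboptimal arm with mean feedback $\lambda=g_a(\mu_a)$. Fix
$y$ strictly between $\lambda$ and $g_a(\mu_*)$, so that $y\in(0,1)$. Suppose $a$
is pulled at a good step $t$. Then $q=\Index_a(t-1)\ge\mu_*>\mu_a$. As $g_a$ is
monotonic, $y$ lies between $\lambda$ and $g_a(q)$. For the window ending at
$t-1$, convexity of $d(\hat\lambda,\cdot)$ and the definition of the index give
\[
N\,d(\hat\lambda,y)\le N\,d(\hat\lambda,\lambda)+N\,d(\hat\lambda,g_a(q))
\le N\,d(\hat\lambda,\lambda)+f(w).
\]
By \eqref{eq:Z}, this says that $Z_{t-1}(y)\le f(w)$.

\paragraph{Step 3: Adding up windows.}
Let $S_t=\sum_{s=1}^t\xi_s(y)$, with $S_0=0$. Each term is at most
$b=\log\max\bigl(\frac\lambda y,\frac{1-\lambda}{1-y}\bigr)>0$. By Step~2,
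\[
S_t\le
\begin{cases}
S_{t-1} & \text{if $a$ is not pulled at $t$},\\
S_{t-1}+b & \text{if $a$ is pulled and $t$ is bad},\\
S_{t-w-1}+f(w)+b & \text{if $a$ is pulled and $t$ is good}.
\end{cases}
\]
Induction on $t$ yields $S_t\le\frac tw\,(f(w)+b)+bB_t$. Taking expectations at
$t=m$ and using \eqref{eq:moments} and \eqref{eq:bad}, we obtain
\begin{equation}\label{eq:wald}
d(\lambda,y)\,\bE[n_a]\le\frac mw\,f(w)+b\Bigl(w+\frac{29\,m}{w}\Bigr).
\end{equation}

\paragraph{Step 4: The constants.}
We claim that $b\le2\,d(\lambda,y)/|y-\lambda|$. Both sides are unchanged under
$(\lambda,y)\mapsto(1-\lambda,1-y)$, so let $\lambda<y$. Then
\[
d(\lambda,y)=\int_\lambda^y\frac{u-\lambda}{u(1-u)}\,du
\ge\int_\lambda^y\frac{u-\lambda}{1-u}\,du
\ge\frac{y-\lambda}{2}\int_\lambda^y\frac{du}{1-u}=\frac{y-\lambda}{2}\,b ,
\]
where the second inequality is Chebyshev's integral inequality for the increasing
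functions $u-\lambda$ and $1/(1-u)$. Dividing \eqref{eq:wald} by $d(\lambda,y)$
and letting $y\to g_a(\mu_*)$ proves \eqref{eq:pulls}.

Now let $w=\lceil\sqrt{4eT/(L_T+4)}\,\rceil$. Since $1\le L_T\le T$, we have
$\sqrt{T/L_T}\le w\le5\sqrt{T/L_T}$, and so
\[
T/w\le\sqrt{L_TT}\qquad\text{and}\qquad L_T\,w\le5\sqrt{L_TT}.
\]
If $w<\max(K,3)$, then $w\le K$ and $\Regret(T)\le T\le K\sqrt{L_TT}$. Otherwise
we sum \eqref{eq:pulls} over phases and suboptimal arms. Using $\Delta_a(i)\le1$,
$\sum_iT_i=T$ and Pinsker's inequality,
\[
\Regret(T)\le K\Bigl[\frac Tw\cdot\frac{f(w)}{2\gamma^2}
+\frac2\gamma\Bigl(L_T\,w+\frac{29\,T}{w}\Bigr)\Bigr]
\le K\sqrt{L_TT}\,\Bigl(\frac{f(w)}{2\gamma^2}+\frac{68}{\gamma}\Bigr).
\]
This is \eqref{eq:regret}. Finally, $f(w)\le3\log\bigl(5\sqrt{T/L_T}\bigr)$ and
the double sum in \eqref{eq:source} is nonnegative, so \eqref{eq:source}
follows. \qed

\section{Proof of Proposition~\ref{prop:gap}}
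Pinsker's inequality gives $d(\mu_2,\mu_1)\ge2/w$. As $w=\Theta(\sqrt T)$, the
expression in \eqref{eq:source} is $O(\sqrt T\log T)$.

For the lower bound, write $f=f(w)$, $r=\sqrt{f/w}$ and $q=\frac12+2r$. Take $T$
so large that $f\ge16$ and $q(1-q)\ge\frac15$. Then $\mu_1\le\frac12+\frac r4$.
Fix $w\le t<T$, and abbreviate $N_a=N_a(t,w)$ and
$\hat\lambda_a=\hat\lambda_a(t,w)$. By Lemma~\ref{lem:cover} with $h=f/16$ and
Pinsker's inequality, the event
\[
N_a(\hat\lambda_a-\mu_a)^2\le f/32\qquad\text{for } a=1,2
\]
has probability $1-o(1)$, uniformly in $t$.

Suppose that this event holds and that $N_2\le w/100$. Then $N_1\ge w/2$, and
Pinsker's inequality gives
\[
\Index_1(t)\le\hat\lambda_1+\sqrt{f/(2N_1)}\le\mu_1+\tfrac r4+r<q .
\]
On the other hand, the inequality $d(x,q)\le(x-q)^2/(q(1-q))$, which follows from
$\log u\le u-1$, gives
\[
N_2\,d(\hat\lambda_2,q)\le5\Bigl(\sqrt{f/32}+2r\sqrt{N_2}\Bigr)^2
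\le5\Bigl(\tfrac15\sqrt f+\tfrac15\sqrt f\Bigr)^2<f .
\]
So $\Index_2(t)\ge q$, and arm $2$ is pulled at step $t+1$. By Markov's
inequality,
\[
1-o(1)\le\bP(\hat a_{t+1}=2)+\bP(N_2>w/100)
\le\bP(\hat a_{t+1}=2)+\frac{100}{w}\,\bE[N_2(t,w)] .
\]
We sum over $w\le t<T$. Each pull belongs to at most $w$ windows, so the total
number $n_2$ of pulls of arm $2$ satisfies $(1-o(1))(T-w)\le101\,\bE[n_2]$.
Therefore $\Regret(T)=w^{-1/2}\,\bE[n_2]=\Omega(T^{3/4})$. \qed

\end{document}
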